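# Sharp Minimax Leakage of Hiding Among Decoys for Every Alphabet Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A message from a $d$-symbol alphabet is shuffled with $n-1$ decoys. Su, Cheng and Wang showed that, for fixed $d$, the smallest worst-case mutual information is $\Theta_d(n^{-1})$ for independent decoys and $\Theta_d(n^{-2})$ for correlated decoys that ignore the message. Their upper and lower bounds differ by factors of order $d$ and $d^4$. We close both gaps.

For independent decoys we solve the problem exactly. For every $d,n\ge2$, i.i.d. uniform decoys are the unique minimax mechanism, even among heterogeneous ones.

For correlated decoys we prove that the minimax leakage is $(1+O(1/d+1/n))\,\Phi(n/d)$, with an absolute implied constant. Here $\Phi(\rho)$ is the least divergence of $X+1$ from $X$ over nonnegative integer variables of mean at most $\rho$. It is determined by a scalar recurrence, and $\rho^2\Phi(\rho)\to3.787\ldots$ as $\rho\to\infty$. For fixed $d$, the leakage is asymptotic to $2\lambda_d/(dn^2)$, where $\lambda_d$ is the first Dirichlet eigenvalue of the probability simplex. Together these results give the leakage up to a factor $1+o(1)$ whenever $d+n\to\infty$.

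## 1 Introduction

A secret can be protected by placing it in a randomly ordered list of false candidates. Honeywords do this for passwords [JR13], honey encryption for plaintexts [JR14], and a shuffler for user reports [BBGN19]. In each case the designer needs to know how long the list must be.

Su, Cheng and Wang [SCW26] answered this question up to factors that depend on the alphabet size. For passwords and plaintexts the alphabet is large, and these factors dominate the answer. This paper determines them, including when the alphabet grows as fast as the list or faster.

### 1.1 Decoy Classes and the Histogram Channel

We use the model of [SCW26]. A message $M\sim P=(p_1,\dots,p_d)$ and $m=n-1$ decoys $H_2,\dots,H_n$ take values in $[d]$ and are released in uniformly random order. The output carries the same information about $M$ as the histogram

$$T=e_M+S,\qquad S=\sum_{i=2}^n e_{H_i}.$$

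Three classes of mechanisms have decoys that are jointly independent of $M$.

1. **Canonical** (can): the decoys are i.i.d.
2. **Heterogeneous** (het): the decoys are independent, with laws $Q_2,\dots,Q_n$.
3. **Message-oblivious** (obl): the decoys have any joint law.

Let $\Delta_d$ be the probability simplex and $U_d$ the uniform law. For a class $\mathcal C$, put

$$L_{\mathcal C}(P,n)=\inf_{\mathcal C} I_P(M;T),\qquad \mathfrak L_{\mathcal C}(d,n)=\inf_{\mathcal C}\sup_{P\in\Delta_d}I_P(M;T).$$

For a fourth class, message-dependent decoys, [SCW26] already gives the exact minimax value $[\log(d/n)]_+$. For the other three, the proof of their main theorem (Theorem B.1) gives

$$\Omega(1/n)\le \mathfrak L_{\rm het}\le\mathfrak L_{\rm can}\le \frac{d-1}{n},\qquad \frac1{2n^2}\le \mathfrak L_{\rm obl}\le O\!\left(\frac{d^4}{n^2}\right),$$

the last bound for $n\ge d$.

**Conventions.** Logarithms are natural and $d,n\ge2$. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, are absolute unless a dependence is indicated. We write $\varphi(x)=x\log x-x+1\ge0$.

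### 1.2 Main Results

#### 1.2.1 Exact Leakage of Independent Decoys

For all $d$ and $n$ (Theorem 3.1),

$$\mathfrak L_{\rm can}(d,n)=\mathfrak L_{\rm het}(d,n)=\log\frac dn+\mathbb E\log\bigl(1+\mathrm{Bin}(n-1,1/d)\bigr).\tag{1}$$

For particular priors, heterogeneity can reduce leakage by an unbounded factor [SCW26, Theorem 3.5]. By (1), it gains nothing in the worst case.

#### 1.2.2 Sharp Leakage of Correlated Decoys

For a law $\mu$ on $\mathbb Z_{\ge0}$ and $X\sim\mu$, define

$$\mathcal D(\mu)=D_{\rm KL}(X+1\,\|\,X)=\sum_{k\ge0}\mu_k\log\frac{\mu_k}{\mu_{k+1}},\qquad \Phi(\rho)=\inf_{\mathbb EX\le\rho}\mathcal D(\mu).$$

**All alphabet sizes.** For all $d$ and $n$ (Theorem 5.1),

$$\mathfrak L_{\rm obl}(d,n)=\Bigl(1+O\bigl(\tfrac1d+\tfrac1n\bigr)\Bigr)\Phi(n/d),\qquad \mathfrak L_{\rm obl}(d,n)\asymp\log\Bigl(1+\frac{d^2}{n^2}\Bigr).\tag{2}$$

Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Then

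$$\lim_{\rho\to\infty}\rho^2\Phi(\rho)=c_{\rm Ai}:=(2a/3)^3=3.787\ldots$$

**Long lists.** Let $\lambda_d$ be the first Dirichlet eigenvalue of the Laplacian on $\Delta_d$, a regular simplex of side $\sqrt2$. As $n/d\to\infty$, uniformly in $d$ (Corollary 5.1),

$$\mathfrak L_{\rm obl}(d,n)=(1+o(1))\frac{2\lambda_d}{dn^2}.\tag{3}$$

For large $d$ and small $\varepsilon$, leakage $\varepsilon$ therefore takes about $d/(2\varepsilon)$ independent decoys, or about $1.946\,d/\sqrt\varepsilon$ correlated ones.

**Known priors.** We also find the leading constant of $L_{\mathcal C}(P,n)$ for every fixed prior and all three classes (Theorems 3.2 and 4.1).

### 1.3 Technical Overview

**Converses from test posteriors.** Any guess at the posterior gives a lower bound on leakage. For independent decoys we weight each count by the inverse of its average frequency. This reduces (1) to the convexity of a function of one variable. For correlated decoys we build the guess from a Dirichlet eigenfunction, or from the minimizer defining $\Phi$.

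**Achievability by conditioning.** We draw the $d$ counts independently from that minimizer and condition their sum to be $m$. A local limit theorem shows that conditioning costs a factor $1+O(1/d+1/n)$. The error must be multiplicative and uniform in $n/d$, because the leakage can be arbitrarily small.

### 1.4 Related Work

**Decoys, mixes and batteries.** The closest work is [SCW26], which introduced the hierarchy and proved the fixed-alphabet rates. Venkitasubramaniam and Mishra [VM15] studied a sequential model of mixes with bounded memory. They found a cosine formula for two equally active users and inverse-square convergence bounds for more users. Li, Khisti and Mahajan [LKM18] reduced smart-meter privacy to minimizing mutual information over bounded scalar additive noise.

**Eigenvalues and Airy laws.** Dirichlet problems arise in Fisher-information privacy [FS19] and, on an ordered simplex, in port-based teleportation [CLM+21]. Górecki and Demkowicz-Dobrzański [GD22] placed the first Dirichlet eigenvalue of $\{x\in\mathbb R^p_{\ge0}:\sum x_i\le1\}$ between $\frac12c_{\rm Ai}p^3$ and $(2+o(1))p^3$. Their lower bound keeps one coordinate and a mean constraint. Our converse applies that idea to mutual information on the lattice, and the Airy constant is the same as theirs.

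Two-sided Airy noise appears in [Ern17, AAC+23]. Pääkkönen [Pää26] derived a recurrence and an Airy limit for binary maximal $\alpha$-leakage with $\alpha>1$.

**Tools.** We use the variational bound of [BA03], a case of Hoeffding's comparison of Bernoulli sums [Hoe56], and the perturbation argument of Holley and Stroock [HS87]. The local limit estimate follows the classical Edgeworth method [Pet75], with a lattice version of Zhang's bound on characteristic functions [Zha07]. We prove the forms that we need.

### 1.5 Paper Organization

Section 2 collects variational formulas. Section 3 treats independent decoys. Sections 4 and 5 treat correlated decoys over fixed and growing alphabets, and Section 6 concludes. Proofs omitted from the body appear in Appendices A–C.

## 2 Variational Formulas in the Shuffle-Only Model

In this section $P$ has full support. Let $\mathcal S_k=\{s\in\mathbb Z_{\ge0}^d:\sum_y s_y=k\}$, and let $W_y$ be the law of $S+e_y$. We use the identity

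$$I(M;T)=\min_w\sum_yp_yD_{\rm KL}(W_y\|w)\tag{4}$$

and the Donsker–Varadhan inequality $D_{\rm KL}(A\|B)\ge\mathbb E_AF-\log\mathbb E_Be^F$ for bounded $F$.

**Lemma 2.1 (Test posteriors).** *If $f\ge0$ and $f(M,T)>0$ almost surely, then*

$$I(M;T)\ge\mathbb E\log f(M,T)-\mathbb E\log\sum_yp_yf(y,T).$$

*Proof.* The difference of the two sides is the expected divergence of the true posterior from the law proportional to $p_yf(y,T)$. □

**Lemma 2.2 (Geometric-mean formula).** *With $w$ ranging over laws on $\mathcal S_n$,*

$$L_{\rm obl}(P,n)=-\log\max_w\sum_{s\in\mathcal S_m}\prod_yw(s+e_y)^{p_y}.$$

*Proof.* Call the product $G_w(s)$. If $S\sim r$, the sum in (4) equals $\sum_sr(s)\log(r(s)/G_w(s))$. Its minimum over $r$ is $-\log\sum_sG_w(s)$. Now minimize over $w$. □

**Lemma 2.3 (Symmetry).** *If the law of $S$ is invariant under permutations of $[d]$, the uniform prior maximizes $I_P(M;T)$. Moreover, $\mathfrak L_{\rm obl}(d,n)=L_{\rm obl}(U_d,n)>0$.*

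*Proof.* The first claim holds because $I_P$ is concave and symmetric in $P$. Next, $I_{U_d}$ is continuous, convex and permutation invariant in the law of $S$. It therefore has an invariant minimizer, which gives the equality. The minimum is positive because the $W_y$ have different means. □

## 3 Exact Leakage of Independent Decoys

### 3.1 The Minimax Mechanism

**Theorem 3.1 (Exact minimax leakage).** *Formula (1) holds for all $d,n\ge2$. The only minimax heterogeneous mechanism is $Q_2=\dots=Q_n=U_d$.*

The proof uses the following lemma, proved in Appendix A.1.

**Lemma 3.1 (Convexity).** *Let $g(q)=\mathbb E\log(1+\mathrm{Bin}(m,q))$. Then $F(q)=g(q)-\log(mq+1/d)$ is strictly convex on $[0,1]$.*

*Proof of Theorem 3.1.* The right side of (1) is $F(1/d)$. With a uniform prior and i.i.d. uniform decoys, the posterior is $T/n$. The leakage is then $\mathbb E\log(dT_M/n)=F(1/d)$. By Lemma 2.3, no other prior leaks more.

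Now take any $Q_2,\dots,Q_n$ and the uniform prior. Put $q_y=\frac1m\sum_iQ_i(y)$. For $\delta>0$, apply Lemma 2.1 with $f(y,t)=t_y/(q_y+\delta)$. We have

$$\mathbb E\Bigl[\frac1d\sum_xf(x,T)\Bigm|M=y\Bigr]\le m+\frac1{d(q_y+\delta)}.$$

Apply Jensen's inequality conditionally on $M$, and let $\delta\to0$. This gives

$$I(M;T)\ge\frac1d\sum_y\bigl[\mathbb E\log(1+S_y)-\log(mq_y+1/d)\bigr].$$

For $0<z<1$, the AM–GM inequality gives

$$\mathbb Ez^{S_y}=\prod_i\bigl(1-(1-z)Q_i(y)\bigr)\le\bigl(1-(1-z)q_y\bigr)^m.$$

Since $\log(1+k)=\int_0^1\frac{1-z^k}{\log(1/z)}\,dz$, it follows that $\mathbb E\log(1+S_y)\ge g(q_y)$. Equality requires $Q_i(y)=q_y$ for all $i$. By Lemma 3.1,

$$I(M;T)\ge\frac1d\sum_yF(q_y)\ge F(1/d),$$

and the last step is strict unless $q=U_d$. □

**Corollary 3.1 (Consequences of the exact formula).**

1. *$\log(d/n)\le\mathfrak L_{\rm obl}(d,n)\le\mathfrak L_{\rm het}(d,n)\le\log(1+d/n)$.*
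2. *For $n\ge d$, $\ \mathfrak L_{\rm het}(d,n)=\frac{d-1}{2n}(1+O(d/n))$.*
3. *For $n\ge3$, $\ \mathfrak L_{\rm obl}(d,n)<\mathfrak L_{\rm het}(d,n)$.*

The proof is in Appendix A.2.

### 3.2 Known Priors

For a fixed prior, heterogeneity gives no gain to first order. Appendix A.3 proves the following.

**Theorem 3.2 (Sharp constant for independent decoys).** *For fixed $P$ of full support,*

$$\lim_{n\to\infty}nL_{\rm het}(P,n)=\lim_{n\to\infty}nL_{\rm can}(P,n)=\frac12\Bigl(\sum_y\sqrt{p_y(1-p_y)}\Bigr)^2.$$

## 4 Correlated Decoys over a Fixed Alphabet

Fix $P$ of full support. Let $\partial_y$ be the derivative along $v_y=e_y-P$. These vectors span the tangent space of $\Delta_d$, and $\sum_yp_yv_y=0$. The elliptic operator $-\sum_yp_y\partial_y^2$ has first Dirichlet eigenvalue

$$\lambda(P)=\inf_\psi\frac{\int_{\Delta_d}\sum_yp_y(\partial_y\psi)^2}{\int_{\Delta_d}\psi^2}>0.\tag{5}$$

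We use two standard facts. The infimum may be taken over nonzero smooth $\psi\ge0$ with compact support in the relative interior. The first eigenfunction is smooth and positive in the relative interior.

For $P=U_d$, the matrix $\sum_yv_yv_y^\top$ is the orthogonal projection onto the tangent space. Hence $\lambda(U_d)=\lambda_d/d$.

**Theorem 4.1 (Sharp constant for correlated decoys).** *For fixed $d$ and fixed $P$ of full support,*

$$\lim_{n\to\infty}n^2L_{\rm obl}(P,n)=2\lambda(P),\qquad\lim_{n\to\infty}n^2\mathfrak L_{\rm obl}(d,n)=\frac{2\lambda_d}d.$$

The lower bound uses the eigenfunction of a slightly larger simplex in Lemma 2.1. The upper bound uses $w\propto\psi^2$ in Lemma 2.2. Appendix B has the details.

**Example 4.1.** The classical eigenvalues of the segment and the equilateral triangle give the minimax constants $\pi^2/2$ for $d=2$ and $16\pi^2/9$ for $d=3$. For $d=2$, Lemma 2.2 is the eigenvalue problem of a path on $n+1$ vertices, so $\mathfrak L_{\rm obl}(2,n)=-\log\cos\frac{\pi}{n+2}$. This is the counterpart of the two-user formula of [VM15].

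## 5 Correlated Decoys over a Growing Alphabet

**Theorem 5.1 (Uniform single-letter formula).** *Both statements in (2) hold for all $d,n\ge2$. The relative error in the first is also $O(d^{-1/2})$, uniformly in $n$.*

The three lemmas of this section are proved in Appendix C.

### 5.1 The Scalar Problem

**Lemma 5.1 (Size of $\Phi$).** *On $(0,\infty)$, the function $\Phi$ is positive, convex and nonincreasing. It satisfies*

$$\log(1/\rho)\le\Phi(\rho)\le\log(1+1/\rho),\qquad\lim_{\rho\to\infty}\rho^2\Phi(\rho)=c_{\rm Ai}.$$

*Consequently, $\Phi(\rho)\asymp\log(1+\rho^{-2})$.*

**Lemma 5.2 (Structure of the minimizer).** *Let $-\beta$ be a subgradient of $\Phi$ at $\rho$, and put $\gamma=\Phi(\rho)+\beta\rho$. Then $\Phi(\rho)$ is attained by a law $\mu$ with full support and mean $\rho$. The ratios $x_k=\mu_{k-1}/\mu_k$ increase to infinity and satisfy*

$$x_0=0,\qquad x_{k+1}=\exp(x_k-1+\gamma-\beta k).\tag{6}$$

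*Moreover,*

$$x_k\le2+2\beta(k+1),\qquad0<\beta\rho\le\min\{1,C\Phi(\rho)\}.\tag{7}$$

*For this $\beta$, the number $\gamma$ is the least value for which the solution of (6) does not tend to zero.*

Call this least value $\gamma(\beta)$. Every $\beta>0$ occurs in the lemma, since $\Phi(\rho)+\beta\rho$ attains its minimum on $(0,\infty)$. The recurrence thus determines $\Phi$ through

$$\Phi(\rho)=\max_{\beta>0}\{\gamma(\beta)-\beta\rho\}.$$

For $X\sim\mu$, the definition of $x_k$ also gives

$$\mathbb E[x_Xf(X)]=\mathbb Ef(X+1),\qquad\mathbb Ex_X=1,\qquad\mathbb E\varphi(x_X)=\Phi(\rho).\tag{8}$$

For the rest of this section, set $\rho=m/d$ and $\eta=1/d+1/m$, and take $\mu,x,\beta,\gamma$ from Lemma 5.2.

### 5.2 Lower Bound for Message-Oblivious Decoys

**Proposition 5.1.** *Under the uniform prior, every message-oblivious mechanism has $I(M;T)\ge(1-C\eta)\Phi(\rho)$.*

*Proof.* Put $\epsilon=1/d$, $\tau=1-2\epsilon$ and $Y=S_M$. Independence of $S$ and $M$ gives $\mathbb EY=\rho$ and

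$$\mathbb E\,\frac1d\sum_yx_{T_y}=(1-\epsilon)\mathbb Ex_Y+\epsilon\,\mathbb Ex_{Y+1}.$$

Apply Lemma 2.1 with $f(y,t)=1+\tau(x_{t_y}-1)>0$, and use $\log z\le z-1$ in the second term. Since $T_M=Y+1$,

$$I(M;T)\ge\mathbb E\bigl[\log(1+\tau(x_{Y+1}-1))-\tau(1-\epsilon)(x_Y-1)-\tau\epsilon(x_{Y+1}-1)\bigr].$$

By (6), $x_Y-1=\log x_{Y+1}-\gamma+\beta Y$. Substituting this yields

$$I(M;T)\ge\tau(1-\epsilon)\Phi(\rho)+\mathbb EB(x_{Y+1}),$$

where

$$B(x)=\log(1+\tau(x-1))-\tau(1-\epsilon)\log x-\tau\epsilon(x-1).$$

We have $B(1)=0$ and

$$B'(x)=\tau\epsilon\,\frac{x-1}x\left(\frac2{1+\tau(x-1)}-1\right).$$

The last factor is nonnegative on $(0,2]$, so $B\ge0$ there. On $[2,\infty)$ we have $B'\ge-\epsilon$. Hence $B(x)\ge-\epsilon(x-2)_+$, and (7) gives

$$\mathbb EB(x_{Y+1})\ge-\frac{2\beta(\rho+2)}d=-2\beta\rho\Bigl(\frac1d+\frac2m\Bigr)\ge-C\eta\,\Phi(\rho).$$

Finally, $\tau(1-\epsilon)\ge1-3/d$. □

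### 5.3 Upper Bound from Conditioned Product Noise

**Construction.** Let $X_1,\dots,X_d$ be i.i.d. with law $\mu$. Take $S$ to be $(X_1,\dots,X_d)$ conditioned on $\sum_iX_i=m$.

The construction does not use the prior. Write $Z_N(j)=\Pr(X_1+\dots+X_N=j)$.

**Lemma 5.3 (Cost of conditioning).** *There is an absolute $\eta_0>0$ such that $\max_jZ_{d-1}(j)\le(1+C\eta)Z_d(m)$ whenever $\eta\le\eta_0$.*

**Proposition 5.2.** *If $\eta\le\eta_0$, the construction has $I_P(M;T)\le(1+C\eta)\Phi(\rho)$ for every prior $P$.*

*Proof.* On $\mathcal S_n$, define the measure $R(t)=\prod_i\mu_{t_i}/Z_d(m)$, with total mass $|R|$. Then $W_y(t)=x_{t_y}R(t)$, including when $t_y=0$. Using $\log|R|\le|R|-1$ and $\sum_tx_{t_y}R(t)=1$, we get

$$D_{\rm KL}\bigl(W_y\,\|\,R/|R|\bigr)\le\sum_tR(t)\varphi(x_{t_y})=\sum_k\mu_k\varphi(x_k)\frac{Z_{d-1}(n-k)}{Z_d(m)}.$$

Since $\varphi\ge0$, Lemma 5.3 and (8) bound this by $(1+C\eta)\Phi(\rho)$ for every $y$. Now apply (4). □

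### 5.4 Combining the Bounds

*Proof of Theorem 5.1.* The subgradient inequality and (7) give

$$0\le\Phi(\rho)-\Phi(n/d)\le\beta/d\le C\Phi(\rho)/m.$$

So Propositions 5.1 and 5.2 and Lemma 5.1 prove (2) when $d$ and $n$ both exceed an absolute constant.

In the remaining cases it suffices to show $\mathfrak L_{\rm obl}\asymp\log(1+d^2/n^2)$. For bounded $d$ and large $n$, this follows from Theorem 4.1. For bounded $n$ and large $d$, it follows from Corollary 3.1(1). Positivity (Lemma 2.3) covers the finitely many other pairs.

The last claim follows from (2) when $n\ge\sqrt d$. When $n<\sqrt d$, both $\mathfrak L_{\rm obl}$ and $\Phi(n/d)$ lie in $[\log(d/n),\log(1+d/n)]$. This interval has length at most $n/d<d^{-1/2}$, while $\Phi(n/d)\ge\Phi(1)>0$. □

**Corollary 5.1 (Optimal list length).** *We have $2\lambda_d=(1+O(1/d))\,c_{\rm Ai}d^3$, and (3) holds uniformly in $d$. Let $n_{\mathcal C}(d,\varepsilon)$ be the least $n$ with $\mathfrak L_{\mathcal C}(d,n)\le\varepsilon$. As $\varepsilon\to0$, uniformly in $d$,*

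$$n_{\rm can}=n_{\rm het}\sim\frac{d-1}{2\varepsilon},\qquad n_{\rm obl}\sim\sqrt{\frac{2\lambda_d}{d\varepsilon}}.$$

*Proof.* Let $n\to\infty$ in (2) and compare with Theorem 4.1. This gives the estimate for $\lambda_d$, and hence $\lambda_d\asymp d^3$.

For $d\ge d_0$ and $n/d\to\infty$, both $\mathfrak L_{\rm obl}$ and $2\lambda_d/(dn^2)$ equal $(1+O(1/d_0)+o(1))\,c_{\rm Ai}d^2/n^2$. Theorem 4.1 covers each $d<d_0$. Letting $d_0\to\infty$ proves (3).

Adding an independent decoy is post-processing, so $\mathfrak L_{\mathcal C}$ is nonincreasing in $n$. The list lengths follow by inverting (3) and Corollary 3.1(2). □

## 6 Conclusion

The minimax leakage is now known exactly for three of the four classes in [SCW26]. For the message-oblivious class it is known up to a factor $1+o(1)$ in every asymptotic regime. Heterogeneity never lowers the minimax leakage. Correlation lowers it for every $n\ge3$, and by a factor of order $n/d$ when $n/d$ is large. Our fixed-prior results are not uniform in $P$, and a characterization for priors that vary with $n$ remains open.

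## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.1

Fix $0<q<1$ and let $K\sim\mathrm{Bin}(m,q)$. Differentiating the Bernstein polynomial $g$ twice gives $-q^2g''(q)=\mathbb E\omega(K)$, where

$$\omega(0)=\omega(1)=0,\qquad\omega(k)=k(k-1)\log\frac{k^2}{k^2-1}\quad(k\ge2).$$

Put $\ell(x)=(x/(x+\frac12))^2$. Since $1/d\le\frac12$, we have $q^2F''(q)\ge\ell(mq)-\mathbb E\omega(K)$. We show that the right side is positive.

*Case $mq<\frac12$.* Here

$$\mathbb E\omega(K)\le\log(4/3)\,\mathbb E[K(K-1)]<(mq)^2\le\ell(mq).$$

*Case $mq\ge\frac12$.* For $A>B>0$ we have $\log(A/B)\le(A-B)/\sqrt{AB}$. Thus, for $k\ge2$,

$$\omega(k)\le\sqrt{\frac{k-1}{k+1}}\le e^{-1/k}<\Bigl(1+\frac1{2k}\Bigr)^{-2}=\ell(k).$$

Also $\omega(1)<\ell(1)$ and $\omega(0)=\ell(0)$.

Define $\bar\ell(x)=x/2$ on $[0,\frac12]$ and $\bar\ell=\ell$ on $[\frac12,\infty)$. This function is concave, because $\ell(\frac12)=\frac14$, $\ell'(\frac12)=\frac12$ and $\ell''(x)=8(1-4x)/(2x+1)^4$. It agrees with $\ell$ on $\mathbb Z_{\ge0}$. Jensen's inequality gives

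$$\mathbb E\omega(K)<\mathbb E\bar\ell(K)\le\bar\ell(mq)=\ell(mq).\qquad\square$$

### A.2 Proof of Corollary 3.1

*Part 1.* Every posterior is supported on at most $n$ symbols, so the uniform prior leaks at least $\log(d/n)$. The upper bound is Jensen's inequality in (1).

*Part 2.* For i.i.d. uniform decoys and a uniform prior, $T_1\sim\mathrm{Bin}(n,1/d)$. With $u=dT_1/n-1$, the leakage is

$$\mathbb ED_{\rm KL}(T/n\,\|\,U_d)=\mathbb E\varphi(1+u).$$

On $[-1,\infty)$ we have $\varphi(1+u)=u^2/2-u^3/6+O(u^4)$. Finally, $\mathbb Eu^2=(d-1)/n$, and both $\mathbb Eu^3$ and $\mathbb Eu^4$ are $O(d^2/n^2)$ for $n\ge d$.

*Part 3.* Let $S\sim r=\mathrm{Mult}(m,U_d)$ and $w=\mathrm{Mult}(n,U_d)$. Then $w(s+e_y)=r(s)\,n/(d(s_y+1))$. Put $\Lambda(s)=\frac1d\sum_y\log(d(s_y+1)/n)$. Lemmas 2.2 and 2.3 give

$$\mathfrak L_{\rm obl}\le-\log\mathbb Ee^{-\Lambda(S)}\le\mathbb E\Lambda(S)=\mathfrak L_{\rm het}.$$

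For $m\ge2$ the second inequality is strict, because $\Lambda$ differs at $me_1$ and $(m-1)e_1+e_2$. □

### A.3 Proof of Theorem 3.2

By [SCW26, Theorem 5.2], i.i.d. decoys from a fixed $Q$ of full support leak

$$\frac1{2n}\sum_y\frac{p_y(1-p_y)}{Q(y)}+O_{P,Q}(n^{-3/2}).$$

Their choice $Q(y)\propto\sqrt{p_y(1-p_y)}$ gives the upper bound.

For the lower bound, take any $Q_2,\dots,Q_n$, with average $q$, and let $W$ be the law of $T$. Fix $\delta>0$. Put $v_y=e_y-P$, $\theta_y(x)=v_y(x)/(q_x+\delta)$ and $F_y(t)=\langle\theta_y,t\rangle/n$.

Under $W$, the histogram is a sum of $n$ independent unit vectors, and $|\theta_y(x)|\le1/\delta$. Expanding each logarithmic moment generating function gives

$$\log\mathbb E_We^{F_y}\le\mathbb E_WF_y+\frac1{2n}\sum_xq_x\theta_y(x)^2+O_\delta(n^{-2}).$$

Also $\mathbb E_{W_y}F_y-\mathbb E_WF_y=\langle\theta_y,v_y\rangle/n$. By the Donsker–Varadhan inequality,

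$$D_{\rm KL}(W_y\|W)\ge\frac1{2n}\sum_x\frac{v_y(x)^2}{q_x+\delta}-O_\delta(n^{-2}).$$

Average over $y$, using $\sum_yp_yv_y(x)^2=p_x(1-p_x)$, and apply Cauchy–Schwarz:

$$nI(M;T)\ge\frac{\bigl(\sum_x\sqrt{p_x(1-p_x)}\bigr)^2}{2(1+d\delta)}-O_\delta(1/n).$$

This is uniform in the $Q_i$. Let $n\to\infty$ and then $\delta\to0$. □

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.1

By Lemma 2.3, it suffices to prove the first limit. For $s\in\mathcal S_m$, put $z_s=(s+P)/n\in\Delta_d$, so that $(s+e_y)/n=z_s+v_y/n$. In this proof, error terms may depend on $P$ and $\psi$, but they are uniform in $s$.

**Lower bound.** Dilate $\Delta_d$ by $1+\delta$ about its centroid. Let $\psi$ be the positive first eigenfunction of the larger simplex. Its eigenvalue is $\lambda'=\lambda(P)/(1+\delta)^2$. The function $V=-2\log\psi$ is smooth on a neighborhood of $\Delta_d$, and

$$\sum_yp_y\Bigl(\partial_y^2V-\frac12(\partial_yV)^2\Bigr)=-\frac2\psi\sum_yp_y\partial_y^2\psi=2\lambda'.$$

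Let $f(y,t)=1+n^{-1}(\partial_yV)(t/n)$. For large $n$ this is positive, and $\sum_yp_yf(y,t)=1$. Taylor expansion at $z_s$ gives

$$\sum_yp_y\log f(y,s+e_y)=\frac{2\lambda'}{n^2}+O(n^{-3}),$$

since the first-order term $n^{-1}\sum_yp_y\partial_yV(z_s)$ vanishes. By Lemma 2.1, every law of $S$ leaks at least $2\lambda'/n^2-O(n^{-3})$. Let $n\to\infty$ and then $\delta\to0$.

**Upper bound.** Take a nonzero smooth $\psi\ge0$ with compact support in the relative interior of $\Delta_d$. Put $N=\sum_{t\in\mathcal S_n}\psi(t/n)^2$ and $w(t)=\psi(t/n)^2/N$. Define

$$u^s_y=\psi(z_s+v_y/n),\qquad G(u)=\sum_yp_yu_y^2-\prod_yu_y^{2p_y}.$$

Since $\psi$ vanishes on the boundary, $\sum_s(u^s_y)^2=N$ for each $y$. Lemma 2.2 therefore gives

$$L_{\rm obl}(P,n)\le-\log\Bigl(1-\frac1N\sum_sG(u^s)\Bigr).\tag{9}$$

Let $\operatorname{osc}u=\max u-\min u$. For nonzero $u\ge0$,

$$G(u)=2\operatorname{Var}_{y\sim P}(u_y)+O\bigl((\operatorname{osc}u)^3/\max u\bigr).$$

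To see this, scale so that $\max u=1$. Use Taylor's theorem at $(1,\dots,1)$ if $\operatorname{osc}u\le\frac12$, and boundedness otherwise.

For $u=u^s$, the error is uniformly $o(n^{-2})$. If $\psi(z_s)\ge n^{-1/2}$, it is $O(n^{-5/2})$. Otherwise $|\nabla\psi(z_s)|=o(1)$ by compactness, because the gradient of a nonnegative smooth function vanishes at its zeros. In that case $\operatorname{osc}u^s=o(1/n)$, and the error is $O((\operatorname{osc}u^s)^2)$. There is no error when $u^s=0$. Hence

$$n^2G(u^s)=2\sum_yp_y(\partial_y\psi(z_s))^2+o(1).$$

The points $z_s$ and $t/n$ are the points of $\Delta_d$ in two translates of the same lattice. By convergence of Riemann sums, $n^2N^{-1}\sum_sG(u^s)$ tends to twice the quotient in (5). Substitute in (9) and take the infimum over $\psi$. □

## C Missing Proofs in Section 5

### C.1 Proof of Lemma 5.1

Monotonicity is clear, and convexity follows from the joint convexity of divergence. Data processing and Markov's inequality give

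$$\mathcal D(\mu)\ge-\log\Pr(X\ge1)\ge\log(1/\rho).$$

The Poisson law of mean $\rho$ has $\mathcal D=\mathbb E\log((X+1)/\rho)\le\log(1+1/\rho)$. Positivity and the order estimate follow from these facts and the limit, which we now prove.

Let $\psi(u)$ be the positive multiple of $\mathrm{Ai}(u-a)$ with $\int_0^\infty\psi^2=1$. Then $\psi(0)=0$, $\psi>0$ on $(0,\infty)$, and $\psi''=(u-a)\psi$. Integrating this equation against $\psi$ and against $u\psi'$ gives

$$\int_0^\infty u\psi^2=\frac{2a}3,\qquad\int_0^\infty(\psi')^2=\frac a3.$$

The function $V=-2\log\psi$ satisfies

$$V''-\tfrac12(V')^2=2(a-u),\qquad|V'(u)|\le C(u^{-1}+\sqrt u).\tag{10}$$

The bound follows from the simple zero at $0$ and the classical asymptotic $\mathrm{Ai}'(u)/\mathrm{Ai}(u)\sim-\sqrt u$. Set $h=2a/(3\rho)$, which tends to zero.

**Upper bound.** Let $A$ have density $\psi^2$. Then $X=\lfloor A/h\rfloor$ has mean at most $\rho$. By data processing,

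$$\Phi(\rho)\le D_{\rm KL}(A+h\,\|\,A)=\mathbb E[V(A+h)-V(A)].$$

We have $\mathbb EV'(A)=0$, and (10) gives $\mathbb EV''(A)=4a/3$. For $0\le t\le1$, we also have $|V''(u+t)|\le C(u^{-2}+u+1)$, which is integrable against $\psi^2$. Taylor's formula and dominated convergence give

$$\Phi(\rho)\le(2a/3+o(1))h^2=(c_{\rm Ai}+o(1))\rho^{-2}.$$

**Lower bound.** Fix $\delta>0$. Since $V'(u)=O(\sqrt u)$ at infinity, some $u_0>0$ has $V''(\delta+u_0)\le2\delta$. The function $\xi(u)=V'(\delta+\min\{u,u_0\})$ is bounded and Lipschitz on $[0,\infty)$. By (10), both for $u<u_0$ and for $u>u_0$,

$$\xi'-\xi^2/2\ge2(a-2\delta-u).$$

Put $y_k=1+h\xi(hk)$. For small $h$, uniformly in $k$,

$$\log y_{k+1}-y_k+1=h\int_{hk}^{hk+h}\Bigl(\xi'-\frac{\xi^2}2\Bigr)du+O_\delta(h^3)\ge2h^2(a-2\delta-hk)-O_\delta(h^3).$$

The Donsker–Varadhan inequality and $\log z\le z-1$ give $\mathcal D(\mu)\ge\mathbb E[\log y_{X+1}-y_X+1]$ for every $\mu$. Hence

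$$\Phi(\rho)\ge2h^2(a/3-2\delta)-O_\delta(h^3).$$

Multiply by $\rho^2$, let $\rho\to\infty$, and then let $\delta\to0$. □

### C.2 Proof of Lemma 5.2

Since $\Phi$ is positive, convex and tends to zero, $\beta>0$. The subgradient inequality and Lemma 5.1 give $\beta\rho/2\le\Phi(\rho/2)\le C\Phi(\rho)$. The subgradient inequality also shows that every law $\nu$ of finite mean satisfies

$$\mathcal D(\nu)+\beta\,\mathbb E_\nu X\ge\gamma.\tag{11}$$

**The recurrence.** The laws of mean at most $\rho$ form a weakly compact set, and $\mathcal D$ is lower semicontinuous. So a minimizer $\mu$ exists. By (11), its mean is $\rho$, and it attains equality in (11).

Since $\mathcal D(\mu)<\infty$, its support is a half-line. This half-line starts at $0$, since otherwise a left shift of $\mu$ would violate (11).

The functional

$$\nu\mapsto\sum_k\nu_k\Bigl(\log\frac{\nu_k}{\nu_{k+1}}+\beta k-\gamma\Bigr)$$

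is homogeneous of degree one, is nonnegative by (11), and vanishes at $\mu$. Its derivative in the single coordinate $\nu_k$ therefore vanishes at $\mu$. This reads $\log x_{k+1}+1-x_k+\beta k-\gamma=0$, which is (6).

**Minimality of $\gamma$.** Let $x'$ solve (6) with some $\gamma'$ in place of $\gamma$. Then

$$\log(x'_{k+2}/x'_{k+1})=x'_{k+1}-x'_k-\beta.$$

If one increment is at most $\beta$, the next is nonpositive, and each later step multiplies $x'$ by at most $e^{-\beta}$. So either $x'_k\to0$, or every increment exceeds $\beta$.

In the second case, $\nu_k\propto1/(x'_1\cdots x'_k)$ defines a law of finite mean with $\mathbb E_\nu x'_X=1$. Averaging the logarithm of the recurrence under $\nu$ gives $\mathcal D(\nu)+\beta\mathbb E_\nu X=\gamma'$. Thus $\gamma'\ge\gamma$ by (11).

The sequence $x$ itself cannot tend to zero, because $\mu$ is summable. This proves that $\gamma$ is minimal. It also shows that $x$ is increasing with $x_k\ge\beta k$, so $\beta\rho\le\mathbb Ex_X=1$.

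**The bound on $x_k$.** Suppose $x_k>2+2\beta(k+1)$ for some $k$. By continuity, the same holds for $x'_k$ with some $\gamma'\in(0,\gamma)$. Then

$$x'_{k+1}>e^{1+\beta(k+2)}>2+2\beta(k+2).$$

By induction, $x'$ does not tend to zero. This contradicts the minimality of $\gamma$. □

### C.3 Proof of Lemma 5.3

Let $X\sim\mu$, $\sigma^2=\operatorname{Var}X$ and $v=\rho(1+\rho)$. We first bound the moments and the characteristic function of $X$, uniformly in $\rho$.

**Moments.** Let $\pi_k$ be the geometric law on $\mathbb Z_{\ge0}$ with mean $\rho$. Since $x_k$ increases to infinity, $\log(\mu_k/\pi_k)$ is concave and tends to $-\infty$. Hence $\{k:\mu_k\ge\pi_k\}$ is a nonempty finite interval.

Given a convex $f$, choose an affine $\ell$ with $f\le\ell$ on this interval and $f\ge\ell$ at the other integers. The two laws have equal means, so

$$\sum_k(\mu_k-\pi_k)f(k)=\sum_k(\mu_k-\pi_k)(f(k)-\ell(k))\le0.$$

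The central moments of the geometric law now give $\sigma^2\le v$ and $\mathbb E(X-\rho)^4\le v+9v^2$.

Next put $J=\mathbb E(x_X-1)^2$. For $x\ge0$,

$$(x-1)^2\le4\varphi(x)+x(x-2)_+.$$

On $[0,2]$ this follows from $\varphi''\ge\frac12$, and on $[2,\infty)$ from $4\varphi\ge1$. By (7) and (8),

$$J\le4\Phi(\rho)+\mathbb E(x_{X+1}-2)_+\le4\Phi(\rho)+2\beta(\rho+2)\le C/v.$$

The last step uses $\Phi(\rho)\le1/\rho$ and $\beta\le1/\rho$ when $\rho\le1$. When $\rho\ge1$, it uses $\beta\rho=O(\Phi(\rho))$ and $\Phi(\rho)=O(\rho^{-2})$.

By (8), $\operatorname{Cov}(x_X,X)=1$, so $\sigma^2\ge1/J\ge cv$. Let $\alpha$ and $\kappa$ be the third and fourth moments of $(X-\rho)/\sigma$. We have shown

$$\max\{1,\alpha^2\}\le\kappa\le C(1+1/\rho)=Cd\eta,\qquad\sigma^{-2}\le Cd\eta.\tag{12}$$

**Characteristic function.** Let $\chi(\theta)=\mathbb Ee^{i\theta X}$. By (8),

$$(e^{i\theta}-1)\chi(\theta)=\mathbb E\bigl[(x_X-1)(e^{i\theta X}-\chi(\theta))\bigr].$$

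Cauchy–Schwarz gives $4\sin^2(\theta/2)|\chi|^2\le J(1-|\chi|^2)$. Since $J\le C/\sigma^2$, there is an absolute $c\in(0,1]$ with

$$|\chi(\theta)|\le(1+c\sigma^2\theta^2)^{-1/2}\qquad(|\theta|\le\pi).\tag{13}$$

**Local expansion.** Take $\eta_0\le1/10$ and $N\in\{d-1,d\}$, so that $N\ge9$. Put

$$f(t)=\mathbb Ee^{it(X-\rho)/\sigma},\qquad g(t)=e^{-t^2/2-i\alpha t^3/6},\qquad b=\frac\alpha{6\sqrt N},\qquad z=\frac{j-N\rho}{\sigma\sqrt N}.$$

Fourier inversion gives

$$\sigma\sqrt N\,Z_N(j)=\frac1{2\pi}\int_{|u|\le\pi\sigma\sqrt N}e^{-iuz}f(u/\sqrt N)^N\,du.$$

Apply Taylor's theorem to $f$. For $g$, use $|e^{-w}-1+w|\le|w|^2/2$, valid when $\operatorname{Re}w\ge0$. Together these give $|f(t)-g(t)|\le\kappa(t^4+t^6)$ for all real $t$.

By (13), both $|f(t)|$ and $|g(t)|$ are at most $(1+ct^2)^{-1/2}$ for $|t|\le\pi\sigma$. On the range of integration, therefore,

$$\bigl|f(u/\sqrt N)^N-e^{-u^2/2-ibu^3}\bigr|\le\frac\kappa N\,\frac{u^4+u^6}{(1+cu^2/N)^{(N-1)/2}}\le\frac\kappa N\,\frac{u^4+u^6}{(1+cu^2/9)^4}.$$

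The last step is Bernoulli's inequality. The right side has integral $O(\kappa/N)$.

After this replacement, extending the integral to $\mathbb R$ costs $O(1/(\sigma^2N))$. Replacing $e^{-ibu^3}$ by $1-ibu^3$ then costs $O(b^2)$. All three errors are $O(\eta)$ by (12). Thus, uniformly in $j$,

$$\sigma\sqrt{2\pi N}\,Z_N(j)=e^{-z^2/2}\bigl(1+b(z^3-3z)\bigr)+O(\eta).$$

With $\zeta=\min\{|z|,1\}$, the main term is at most

$$1-\zeta^2/3+C|b|\zeta\le1+O(b^2)=1+O(\eta).$$

For $N=d$ and $j=m$ we have $z=0$, and the main term equals $1$. If $\eta_0$ is small enough, it follows that

$$\frac{\max_jZ_{d-1}(j)}{Z_d(m)}\le\sqrt{\frac d{d-1}}\cdot\frac{1+C\eta}{1-C\eta}=1+O(\eta).\qquad\square$$
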